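\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{introthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Hardness of Learning\\ (Pseudo)random Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Engelhardt proved that a quantum algorithm making $o(d^2/\log^2 d)$ queries
to a Haar random $d$-dimensional unitary, a common model of black hole dynamics,
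cannot predict its action on a random state with fidelity close to one. We give a
short, self-contained proof. The algorithm's amplitudes are polynomials in the entries
of the unitary. We multiply such a polynomial by the adjugate matrix and apply a
positive first-order differential operator; the product rule then gives the bound. No
entropy, concentration of measure, packing, representation theory or query-by-query
analysis is needed. The proof covers the nonunitary hypotheses of the original theorem
and shows that the fidelity tends to zero for any $o(d^2)$ queries. It extends to
pseudorandom dynamics and to algorithms that predict with quantum channels.
\end{abstract}

\section{Introduction}\label{sec:intro}

Black holes and other chaotic systems are often modeled by random unitary
dynamics~\cite{HP}, and computational complexity has been proposed as the reason that
a semiclassical observer misses the fine details of those dynamics~\cite{HH,AEHPV}.
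Yang and Engelhardt~\cite{YE} turned this proposal into a question about learning. Can
an observer who experiments with the time evolution a limited number of times build a
model that predicts how a new state will evolve?

In their setting, a quantum algorithm makes $\ell$ adaptive queries to a Haar random
$d\times d$ unitary $U$ and commits to a linear operator $O$, which need not be
unitary. It is then tested on an independent Haar random state $\ket\psi$. Its score
is the average fidelity
\[
\overline F:=\underset{U,O,\psi}{\E}\,\bigl|\bra\psi O^\dagger U\ket\psi\bigr|^2 .
\]
The main theorem of~\cite{YE} (Theorem 1 there) says that $\overline F\le 1-\Omega(1)$
when $\ell=o(d^2/\log^2 d)$ and the columns of $O$ have norm at most
$1+1/\mathrm{poly}(d)$. Its detailed form says that if the squared column norms are at
most $\alpha\le1$, then for any constants $c>0$ and $\beta\in(0,1)$ and large $d$,
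\begin{equation}\label{eq:YE}
\overline F\le\frac{1+\alpha}{2}-\frac{e^{\gamma_E+1}}{16\pi}\,e^{-c}(1-\beta)^2 ,
\end{equation}
where $\gamma_E$ is Euler's constant. The subtracted term is less than $0.1$.

In this article we derive the theorem from one polynomial identity, in the following
stronger form.

\begin{introthm}[Hardness of Learning Haar Random Unitaries]\label{thm:1}
If an algorithm makes at most $\ell$ queries to a Haar random unitary and outputs an
operator whose squared column norms are at most $\alpha$, then
\[
\overline F\le\alpha\,\frac{1+\sqrt{\ell+d}}{d+1}.
\]
\end{introthm}

For $d\ge32$ and $\ell\le d^2/10$, the right side is at most
$\alpha\bigl(\frac1d+\sqrt{\frac1{10}+\frac1d}\bigr)\le0.4\,\alpha\le\frac{1+\alpha}2-0.1$.
Theorem~\ref{thm:1} therefore contains both forms of the original result. For bounded
$\alpha$ it gives $\overline F\to0$ whenever $\ell=o(d^2)$.

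As in~\cite{YE}, the result carries over to efficiently generated dynamics.

\begin{introthm}[Hardness of Learning Pseudorandom Unitaries]\label{thm:2}
If $U$ is a pseudorandom unitary and $\ket\psi$ an independent pseudorandom state on
$n$ qubits, then the average fidelity of any $\mathrm{poly}(n)$-size learner is
negligible in $n$.
\end{introthm}

The comparison with Hawking's calculation motivates predictions that may be mixed
states. Yang and Engelhardt expected an explicit bound for Haar random $U$ in this
case too, and the same identity supplies one.

\begin{introthm}[Hardness of Learning with Quantum Channels]\label{thm:3}
Suppose an algorithm makes at most $\ell$ queries to a Haar random $U$, keeps any
classical or quantum memory, and then receives a Haar random $\ket\psi$ and outputs a
state $\rho$ on $\C^d$ without further queries. Then
\[
\underset{U,\psi}{\E}\,\bra\psi U^\dagger\rho\,U\ket\psi\le\frac{\ell+2d}{d(d+1)}.
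\]
\end{introthm}

\paragraph{Organization.} Section~\ref{sec:prior} discusses earlier work,
Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:prelim} fixes the
model. Theorems~\ref{thm:1}, \ref{thm:2} and~\ref{thm:3} are proved in
Sections~\ref{sec:random}, \ref{sec:pseudo} and~\ref{sec:channels}.

\subsection{Relation to Prior Work in Learning Theory}\label{sec:prior}

Our contribution is the proof. That learning a unitary takes $\Omega(d^2)$ queries is
known by several routes.

\paragraph{Entropy and counting.} The proof in~\cite{YE} approximates blocks of
columns of $U$ by Gaussians~\cite{Jiang}, converts fidelity into conditional
differential entropy, and applies a communication bound from~\cite{AGS}. Haah,
Kothari, O'Donnell and Tang~\cite{HKOT} obtain an $\Omega(d^2)$ bound in diamond
distance by combining a dimension count~\cite{BMQ} with a packing of the unitary
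group; see~\cite{ZLK} for average-case distances. To bound $\overline F$ by counting,
one also needs a volume or concentration estimate on the unitary group. Our argument
uses neither the count nor such an estimate.

\paragraph{Representation theory.} Bisio et al.~\cite{BCD} characterize optimal
learning through irreducible representations. Chen, Yu and Zhang~\cite{CYZ} use
Schur--Weyl duality and Young diagram combinatorics to show that $\ell$ queries invert
$U$ with entanglement fidelity at most $(\ell+1)/d^2$. A learner can invert a unitary
hypothesis, so their theorem implies the unitary case of ours, with the sharper
constant $\ell+1$ where Lemma~\ref{lem:fixed} has $\ell+d$. Their bound is attained
by estimation for $\ell\le d-1$~\cite{YKS}.

\paragraph{Differentiation and positivity.} Odake, Yoshida and Murao~\cite{OYM} bound
the cost of exact inversion by differentiating the circuit and invoking complete
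positivity. The closest work to ours is that of Li and Cheng~\cite{LC} on implementing
the Petz recovery map. They use the operator that we call $N$ (their $S$), its
positivity for the Haar inner product, and the degree of the amplitudes. In
particular, Lemma~\ref{lem:pos} is not new, although we prove it in full. They carry
an operator inequality through the circuit one query at a time, and finish with two
tests and a Cauchy--Schwarz argument. The step that we believe is new is
Lemma~\ref{lem:key}: evaluating $N$ on a multiple of the adjugate gives the fidelity
bound directly, using only the final amplitudes.

Treating amplitudes as polynomials goes back to Beals et al.~\cite{BBC}. Using
$(d-1)\times(d-1)$ minors in place of the complex conjugate of $U$ is the idea behind
the conjugation protocol of~\cite{MSM}.

\section{Technical Overview}\label{sec:overview}

Suppose that some outcome of the learner leads it to guess $O=I$. This outcome has
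probability $|f(U)|^2$, where $f$ is a homogeneous polynomial of degree $\ell$. We
want to show that weighting the Haar measure by $|f|^2$ cannot make $|\Tr U|^2$
comparable to its maximum, $d^2$.

The operator $N$ is a matrix version of Euler's degree operator. On a scalar
polynomial it measures the degree, and on the inverse matrix it produces the trace:
$N(U^{-1})=-\Tr(U^{-1})\,I$. By the product rule, the quadratic form of $N$ at
$fU^{-1}$ is
\[
\ell\,\E|f|^2-\E\,|f|^2|\Tr U|^2 .
\]
If this were nonnegative we would be done, but $N$ is positive only on polynomials. So
we multiply by $\det U$. This is a phase on the unitary group, it turns $U^{-1}$ into
the polynomial $\adj U$, and it adds exactly $d\,\E|f|^2$ to the form. Hence
\[
\E\,|f|^2|\Tr U|^2\le(\ell+d)\,\E|f|^2 .
\]
Summing over outcomes proves the theorem for unitary hypotheses. A general hypothesis
is reduced to unitary ones by cutting off its large singular values.

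\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Let $d\ge2$ and $e_{ij}=\ket i\bra j$, so that
$\sum_{i,j}e_{ij}Xe_{ji}=\Tr(X)I$ for every matrix $X$. An unmarked $\E$ averages over
Haar random $U$. A \emph{polynomial} is a complex polynomial in the entries of a
$d\times d$ matrix $Z$, with no complex conjugates. For scalar polynomials and for
$d\times d$ matrices of polynomials we write
\[
\ip pq=\E\,\overline{p(U)}\,q(U),\qquad \ip PQ=\E\Tr\bigl(P(U)^\dagger Q(U)\bigr).
\]

\subsection{Learning Model}

\begin{defn}[The model of~\cite{YE}]
A learner starts in any state independent of $U$. It applies $U$ to one of its
registers at most $\ell$ times, with arbitrary $U$-independent operations in between.
It then loses access to $U$ and outputs a description of a hypothesis
$O\in\C^{d\times d}$. The test state is independent of $U$ and $O$.
\end{defn}

After we purify the learner, defer its measurements and pad it with dummy queries, its
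final state is
\begin{equation}\label{eq:state}
\ket{\Phi(U)}=V_\ell(U\otimes I)V_{\ell-1}\cdots V_1(U\otimes I)\ket{\phi_0}
=\sum_x f_x(U)\ket x ,
\end{equation}
with fixed unitaries $V_t$. Each $f_x$ is a homogeneous polynomial of degree $\ell$,
and $\sum_x|f_x(U)|^2=1$. A measurement returns $x$ with probability $|f_x(U)|^2$, and
$x$ determines the hypothesis $O_x$.\footnote{Infinite workspaces and continuous
outcomes change nothing. The vectors $\ket{\Phi(U)}$ span a finite-dimensional space.
On that space any measurement has a density with respect to its trace. Diagonalizing
the density gives the same description, with sums over $x$ replaced by integrals.}

\subsection{Haar Random States}

For a Haar random $\ket\psi$ we have the standard identity (see e.g.~\cite{Har})
\begin{equation}\label{eq:two}
\underset{\psi}{\E}\,(\ket\psi\bra\psi)^{\otimes2}=\frac{I+\SWAP}{d(d+1)}.
\end{equation}
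Indeed, a standard complex Gaussian vector $g$ has $\E_g(gg^\dagger)^{\otimes2}=I+\SWAP$,
and its direction is Haar random and independent of its length. Taking the trace of
\eqref{eq:two} against $X\otimes X^\dagger$ gives
\begin{equation}\label{eq:avg}
\underset{\psi}{\E}\,|\bra\psi X\ket\psi|^2=\frac{|\Tr X|^2+\Tr(X^\dagger X)}{d(d+1)}.
\end{equation}

\section{Hardness of Learning Random Unitaries}\label{sec:random}

The full version of Theorem~\ref{thm:1} needs only a bound on the sum of the squared
column norms.

\begin{thm}\label{thm:main}
If an $\ell$-query learner always outputs $O$ with $\Tr(O^\dagger O)\le\alpha d$, then
$\overline F\le\alpha\,\frac{1+\sqrt{\ell+d}}{d+1}$. If $O$ is always unitary, then
$\overline F\le\frac{\ell+2d}{d(d+1)}$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:main}}

We show that $N$ is positive, evaluate it on a multiple of the adjugate, and apply the
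result to each outcome of the learner. Define
\[
D_{ij}=\sum_a Z_{ai}\frac{\partial}{\partial Z_{aj}},
\qquad
NP=\sum_{i,j}(D_{ij}P)\,e_{ji},
\]
where $D_{ij}$ acts entrywise on a matrix of polynomials $P$. In components,
$(NP)_{bi}=\sum_jD_{ij}P_{bj}$. By the chain rule, $D_X:=\sum_{i,j}X_{ij}D_{ij}$
satisfies $D_Xp(Z)=\frac{d}{dt}p(Ze^{tX})\big|_{t=0}$. By Euler's identity,
$\sum_iD_{ii}f=\ell f$ when $f$ is homogeneous of degree $\ell$.

\begin{lem}[Positivity; cf.~\cite{LC}]\label{lem:pos}
$\ip P{NP}\ge0$ for every matrix of polynomials $P$.
\end{lem}

\begin{proof}
First, $N$ is symmetric for $\ip\cdot\cdot$. If $X^\dagger=-X$, the Haar measure is
invariant under $U\mapsto Ue^{tX}$, and differentiating at $t=0$ gives
$\ip p{D_Xq}=\ip{D_{X^\dagger}p}q$. Both sides are complex linear in $X$, so this
holds for all $X$. Hence
\[
\ip P{NQ}=\sum_{b,i,j}\ip{P_{bi}}{D_{ij}Q_{bj}}
=\sum_{b,i,j}\ip{D_{ji}P_{bi}}{Q_{bj}}=\ip{NP}Q .
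\]

Second, $N$ is diagonalizable with nonnegative eigenvalues. To see this, use the
Fischer--Bargmann inner product~\cite{Bar}, in which the monomials
$\prod Z_{ab}^{m_{ab}}$ are orthogonal with squared norms $\prod m_{ab}!$. There
$\partial/\partial Z_{ab}$ is adjoint to multiplication by $Z_{ab}$. So the map
$(BP)_{ba}=\sum_j\partial P_{bj}/\partial Z_{aj}$ has adjoint $B^*Q=QZ$, and $N=B^*B$.
Since $N$ preserves degree, the finite-dimensional spectral theorem applies.

Now write $P=\sum_\lambda P_\lambda$ with $NP_\lambda=\lambda P_\lambda$ and distinct
$\lambda\ge0$. By symmetry the $P_\lambda$ are orthogonal for $\ip\cdot\cdot$, so
$\ip P{NP}=\sum_\lambda\lambda\ip{P_\lambda}{P_\lambda}\ge0$.
\end{proof}

\begin{lem}[Overlap with $U$]\label{lem:key}
For every matrix of polynomials $P$,
\[
\E\,\bigl|\Tr(U^\dagger P(U))\bigr|^2\le\ip PP+\ip P{NP}.
\]
\end{lem}

\begin{proof}
Let $A(Z)=\adj Z=\det(Z)Z^{-1}$, a matrix of polynomials. From
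$A(Ze^{tX})=e^{t\Tr X}e^{-tX}A(Z)$ we get $D_{ij}A=(\delta_{ij}I-e_{ij})A$. The product
rule gives
\begin{equation}\label{eq:identity}
N(AP)=AP-\Tr(AP)\,I+A\,(NP).
\end{equation}
Take the inner product with $AP$. Since $A(U)$ is $U^\dagger$ times a phase,
Lemma~\ref{lem:pos} yields
\[
0\le\ip{AP}{N(AP)}=\ip PP-\E\,\bigl|\Tr(U^\dagger P(U))\bigr|^2+\ip P{NP}.\qedhere
\]
\end{proof}

\begin{lem}[A Single Outcome]\label{lem:fixed}
Let $f$ be homogeneous of degree $\ell$ and let $O$ be a fixed matrix. Then
\[
\E\,|f(U)|^2\,|\Tr(U^\dagger O)|^2\le\ip ff\cdot
\begin{cases}
\ell+d&\text{if $O$ is unitary,}\\
\sqrt{\ell+d}\,\Tr(O^\dagger O)&\text{for any $O$.}
\end{cases}
\]
\end{lem}

\begin{proof}
We may assume $\ip ff=1$. If $O$ is unitary, apply Lemma~\ref{lem:key} to $P=fO$. Here
$\ip PP=d$ and $\ip P{NP}=\sum_{i,j}\ip f{D_{ij}f}\Tr e_{ji}=\ell$.

In general, the square root of the left side is a seminorm $\|O\|_f$. It is at most
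$\sqrt{\ell+d}$ on unitaries, and at most $1$ on $\ket u\bra v$ for unit vectors
$u,v$. Take a singular value decomposition $O=\sum_js_j\ket{u_j}\bra{v_j}$ and $t>0$,
and write $\min(s_j,t)=t\cos\theta_j$. With the unitaries
$W_\pm=\sum_je^{\pm\mathrm i\theta_j}\ket{u_j}\bra{v_j}$,
\[
O=\frac t2(W_++W_-)+\sum_{j:\,s_j>t}(s_j-t)\ket{u_j}\bra{v_j}.
\]
Since $s-t\le s^2/(4t)$, we obtain $\|O\|_f\le t\sqrt{\ell+d}+\Tr(O^\dagger O)/(4t)$.
Optimizing over $t$ gives $\|O\|_f^2\le\sqrt{\ell+d}\,\Tr(O^\dagger O)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:state} and \eqref{eq:avg},
\[
d(d+1)\,\overline F=\sum_x\E\,|f_x(U)|^2
\Bigl(|\Tr(U^\dagger O_x)|^2+\Tr(O_x^\dagger O_x)\Bigr).
\]
Apply Lemma~\ref{lem:fixed} to each term and use $\sum_x\ip{f_x}{f_x}=1$. The right
side is at most $\alpha d(\sqrt{\ell+d}+1)$, and at most $\ell+2d$ if every $O_x$ is
unitary.
\end{proof}

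\begin{rem}
The range $\ell=o(d^2)$ cannot be enlarged, since $O(d^2)$ queries achieve any constant
fidelity below one~\cite{HKOT}.
\end{rem}

\begin{rem}
We use the assumption, made in the theorem of~\cite{YE}, that a query applies $U$. Yang
and Engelhardt remark separately that their argument also tolerates other oracles
exchanging a bounded number of qubits. We do not claim that extension.
\end{rem}

\section{Hardness of Learning Pseudorandom Unitaries}\label{sec:pseudo}

Let $d=2^n$. Following~\cite{JLS}, a \emph{pseudorandom unitary} is an efficiently
implementable keyed unitary that no $\mathrm{poly}(n)$-size circuit with query access
distinguishes from a Haar random one with non-negligible advantage. A
\emph{pseudorandom state} is defined likewise, with the circuit receiving polynomially
many copies. The reduction below is the SWAP test argument of~\cite{YE}.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
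Consider the following efficient experiment on two copies of $\ket\psi$. Run the
learner with oracle $U$ and let it make its prediction on the first copy. Apply $U$ to
the second copy, and perform a SWAP test on the two results. The test accepts with
probability $(1+\overline F)/2$.

Replacing $\ket\psi$ by a Haar random state changes this probability negligibly,
because a distinguisher for states can sample the key of $U$ itself. The input is now
the fixed mixed state \eqref{eq:two}. It can be prepared efficiently to error $2^{-n}$:
measure $\SWAP$ on two maximally mixed registers, trying up to $n$ times until the
outcome is $+1$. The experiment is then an efficient circuit with oracle $U$, so
replacing $U$ by a Haar random unitary also has a negligible effect.

After both replacements $\overline F\le(\ell+2d)/(d(d+1))$. This follows from
Theorem~\ref{thm:main} for unitary hypotheses, and from Theorem~\ref{thm:3}, proved
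independently below, for any learner that outputs a state. The bound is negligible for
$\ell=\mathrm{poly}(n)$.
\end{proof}

\section{Hardness of Learning for Algorithms Predicting with Quantum Channels}
\label{sec:channels}

The learner now applies a fixed channel jointly to its memory $\ket{\Phi(U)}$ and to
$\ket\psi$, with output on $\C^d$. This includes the model of~\cite{YE}, in which it
measures its memory, applies the channel $\mathcal E$ that the outcome describes, and
a fixed channel $\mathcal M$ maps the result back to $\C^d$. We treat Haar random $U$
only; the third theorem of~\cite{YE} is a different statement, about the differential
entropy of a general ensemble.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Let $K_k$ be Kraus operators of the joint channel, and put
$P_k(Z)=K_k(\ket{\Phi(Z)}\otimes I)$. These are matrices of polynomials, and
$\rho=\sum_kP_k(U)\ket\psi\bra\psi P_k(U)^\dagger$. Since $\sum_kK_k^\dagger K_k=I$, at
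every unitary $U$ we have
\[
\sum_kP_k^\dagger P_k=I,\qquad
\sum_kP_k^\dagger D_{ij}P_k=\langle\Phi|D_{ij}\Phi\rangle\,I .
\]
Hence $\sum_k\ip{P_k}{P_k}=d$ and
$\sum_k\ip{P_k}{NP_k}=\E\sum_i\langle\Phi|D_{ii}\Phi\rangle=\ell$. By \eqref{eq:avg}
and Lemma~\ref{lem:key},
\[
d(d+1)\underset{U,\psi}{\E}\,\bra\psi U^\dagger\rho\,U\ket\psi
=\sum_k\Bigl(\E\,|\Tr(U^\dagger P_k(U))|^2+\ip{P_k}{P_k}\Bigr)\le\ell+2d.\qedhere
\]
\end{proof}

\end{document}
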